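# On the Exact Rate of Acceleration in Federated Learning with Cyclic Client Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-device federated learning, groups of clients often become available in a fixed cycle. We ask how much acceleration a cycle of $n$ groups permits when the group losses share a minimizer but differ in curvature. For smooth strongly convex losses with condition number $\kappa$, we determine the minimax error exactly, for every horizon and every participation order. Under cyclic participation, the optimal contraction factor per round is $r$ for general losses and $\rho$ for quadratic losses, where

$$\kappa=\frac{1+r}{1-r}\cdot\frac{1}{1-r^{2n}},\qquad \kappa=\frac{1+\rho}{1-\rho}\cdot\frac{1+\rho^{n}}{1-\rho^{n}}.$$

The round complexity is therefore $\Theta(\min\{\kappa,\sqrt{n\kappa}\}\log(1/\epsilon))$. The best previous guarantees that we know of have $\min\{\kappa,n\sqrt\kappa\}$ in place of the first factor. Ordinary server momentum cannot improve on them, and we find the exact step size at which it starts to resonate with the cycle. The optimal methods instead take their momentum from the previous visit of the same group.

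## 1 Introduction

Federated Averaging (FedAvg) [2] trains a model by averaging the updates of the clients available in each round. Time zones and limits on participation make availability roughly periodic. Cho et al. [1] model this as cyclic client participation (CyCP), in which the server visits $n$ groups of clients in a fixed order. Their bounds take effect after about $n\kappa$ rounds, and they leave momentum to future work.

With one group, momentum reduces the cost of halving the error from order $\kappa$ to order $\sqrt\kappa$ rounds. It does so by combining gradients of the same function. Under CyCP, the server meets the same function only once every $n$ rounds. *How much acceleration survives a cycle of length $n$, and which momentum achieves it?*

The question is cleanest when the groups agree on the best model but have different curvature. An example is noiseless regression in which each time zone has its own feature distribution. Plain gradient steps then need order $\kappa$ rounds, and taking one accelerated step per cycle needs order $n\sqrt\kappa$ rounds. This suggests that acceleration ends at $n\approx\sqrt\kappa$. We show that it continues until $n\approx\kappa$.

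Our analysis has three parts. 1) For ordinary server momentum, we give the exact stability threshold on quadratics and show that no constant tuning beats the order $\min\{\kappa,n\sqrt\kappa\}$. 2) For general losses, we give a method whose worst-case error equals that of the best deterministic server, with no gap in the constant. The method also tolerates unequal minimizers and client sampling, up to an explicit error floor. 3) For quadratic losses, we give a heavy-ball method with a lag of one cycle and prove that its contraction factor is optimal.

## 2 Related Work

### 2.1 Client participation and momentum

Eichner et al. [4] study block-cyclic data. Wang and Ji [5] and Crawshaw and Liu [6] handle periodic participation through amplified updates and control variates. Zaccone et al. average momentum over a window of rounds [7] and show that ordinary momentum does not remove heterogeneity error under cyclic participation [8]. These works do not determine the optimal accelerated rate.

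Momentum is known to be fragile when the curvature changes. Assran and Rabbat [9] show that Nesterov's method can diverge on finite sums with a common minimizer. Banman et al. [10] explain divergence under periodic covariate shift as parametric resonance. Theorem 1 adds a closed-form worst-case threshold valid in all dimensions. It is a damped, discrete relative of the central stability zone for periodic differential equations [11]. Its spiral examples resemble the roots-of-unity cycles of [12].

### 2.2 Optimal first-order methods

For a single quadratic, Polyak's heavy ball [13] has the optimal contraction factor [14, 15]. For a single smooth strongly convex function, triple momentum [16] has factor $1-1/\sqrt\kappa$. The ITEM method of Taylor and Drori [17] matches the finite-horizon lower bound of Drori and Taylor [18] exactly. These two papers are the closest to ours. Theorem 2 extends their potential function and their type of hard function to several losses queried in an imposed order.

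For finite sums with random sampling, accelerated methods need $\tilde O(n+\sqrt{n\kappa})$ gradients [19, 20]. The device of keeping a separate query point for each component appears in Lan and Zhou [19]. Acceleration under interpolation has also been studied with random sampling [21].

Without a common minimizer, deterministic methods need $\Omega(n\sqrt\kappa\log(1/\epsilon))$ gradients [22]. With strongly convex components and a common minimizer, incremental gradient descent needs $O(\kappa\log(1/\epsilon))$ steps (compare [23] and the survey [24]). To our knowledge, a $\sqrt{n\kappa}$ guarantee for a fixed order was not known in this setting.

## 3 Problem Formulation

**System Model and Objectives.** There are $M$ clients with losses $F_m:\mathbb R^d\to\mathbb R$, divided into $n$ groups of equal size ($n$ is $\overline K$ in [1]). Let $f_i$ be the average loss of group $i\in\{0,\dots,n-1\}$. The server seeks the minimizer $w^*$ of $F=\frac1n\sum_i f_i$. It starts from a model $w_{\rm in}$, and we write $D=\|w_{\rm in}-w^*\|$.

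**Cyclic Client Participation.** In round $t=0,\dots,T-1$, group $i_t$ is available. The server sends a model $w_t$ to $N$ of its clients and receives their average gradient $g_t$. Under CyCP, $i_t=t\bmod n$. We also consider arbitrary orders $(i_t)$. We write $t^-$ and $t^+$ for the previous and next rounds in which group $i_t$ is available, when these exist.

**Server Update.** We compare three rules. The constants $\mu$, $L$ and $\kappa$ are defined in Section 4.1.

(i) *Server momentum* (FedAvgM [3]). For $\eta>0$ and $0\le\beta<1$, set $w_{-1}=w_0=w_{\rm in}$ and

$$w_{t+1}=w_t-\eta g_t+\beta(w_t-w_{t-1}).\tag{1}$$

(ii) *Group momentum.* Set $c_0=1$. Define $a_t>0$ and $c_{t+1}$ by

$$(\kappa-1)a_t^2=2c_ta_t+\kappa a_{t^-}^2,\qquad c_{t+1}=c_t+a_t,\tag{2}$$

where $a_{t^-}=0$ at a group's first visit.

> **Algorithm 1: Group momentum**
>
> Set $z_0=w_{\rm in}$. For $t=0,\dots,T-1$:
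> 1. Compute $a_t$ and $c_{t+1}$ from (2), and set $\theta_t=2c_t/((\kappa-1)a_t)$.
> 2. Send $w_t=\theta_tz_t+(1-\theta_t)y_{t^-}$ to group $i_t$ and receive $g_t$. At a first visit, $\theta_t=1$.
> 3. Store $y_t=w_t-g_t/L$ for this group.
> 4. Set $z_{t+1}=\big(c_tz_t+a_t(w_t-g_t/\mu)\big)/c_{t+1}$.
>
> Output $z_T$.

Here $y_t$ is the usual FedAvg average after one local gradient step. The algorithm needs neither the horizon nor the future order.

(iii) *Lagged momentum.* Let $q=(\kappa-1)/(\kappa+1)$, and let $\rho=\rho_n\in(0,1)$ be the unique solution of

$$\kappa=\frac{1+\rho}{1-\rho}\cdot\frac{1+\rho^n}{1-\rho^n},\quad\text{equivalently}\quad q=\frac{\rho+\rho^n}{1+\rho^{n+1}}.\tag{3}$$

Set $w_0=w_{\rm in}$ and $\bar y_t=w_t-2g_t/(L+\mu)$. Use $w_{t+1}=\bar y_t$ for $t<n$, and afterwards

$$w_{t+1}=\frac{\rho\,\bar y_t+\rho^n\,\bar y_{t+1-n}}{q}-\rho^{n+1}w_{t-n}.\tag{4}$$

Rules (ii) and (iii) communicate as much as FedAvg and store $O(n)$ vectors at the server.

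**General Servers.** The lower bounds in Theorems 2 and 3 apply to every deterministic server that queries $f_{i_t}$ and $\nabla f_{i_t}$ at one point per round and then outputs a point $\hat w$. The server may have unlimited memory and may know $\mu$, $L$, $D$, $T$ and the whole order.

## 4 Convergence Analysis

We state and compare the results for the three rules. The proofs are in Appendices A–D.

### 4.1 Assumptions

**Assumption 1 (Curvature).** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$.

**Assumption 2 (Heterogeneity).** For all $i$ and $t$, we have $\|\nabla f_i(w^*)\|\le\alpha_*$ and $\|g_t-\nabla f_{i_t}(w_t)\|\le\gamma$.

Assumption 1 is stronger than the global Polyak–Łojasiewicz condition of [1]. Assumption 2 follows from their heterogeneity assumption, but it restricts differences between groups only at $w^*$. It therefore allows quadratics with different Hessians.

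One can take $\gamma=0$ when whole groups participate, that is, when $n=M/N$. This is also a regime in which [1] obtains its fast rate. We call $\alpha_*=\gamma=0$ the *interpolation case*. A *quadratic instance* is an interpolation instance with $f_i(w)=\frac12(w-w^*)^\top H_i(w-w^*)$.

### 4.2 Convergence for CyCP with Server Momentum

**Theorem 1 (Server momentum).** Consider (1) under CyCP with $n\ge2$, and define

$$\Lambda_n(\beta)=\frac{2\,(1-2\beta\cos(\pi/n)+\beta^2)}{1+\beta}.$$

(a) If $\eta L<\Lambda_n(\beta)$, the iterates converge linearly on every quadratic instance with $0\prec H_i\preceq LI$. If $\eta L>\Lambda_n(\beta)$, there is such an instance in dimension two with $\limsup_t\|w_t-w^*\|^{1/t}>1$.

(b) Suppose $\min\{\kappa,n\sqrt\kappa\}\ge64$. For every $\eta$ and $\beta$, there is a quadratic instance in dimension two that satisfies Assumption 1 and has

$$\limsup_{t\to\infty}\|w_t-w^*\|^{1/t}\ge1-\frac{32}{\min\{\kappa,n\sqrt\kappa\}}.$$

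**Dependence on the Cycle Length.** At $n=1$, the formula gives the classical threshold $2(1+\beta)$. For $\beta=0.9$, the threshold falls from $3.8$ with one group to about $0.027$ with $24$ groups. By (b), once $n\ge\sqrt\kappa$, ordinary momentum gains at most a constant factor over plain gradient steps in the worst case.

### 4.3 Convergence for CyCP with Group Momentum

**Theorem 2 (Exact minimax error).** Fix any order $i_0,\dots,i_{T-1}$, and let $c_T$ be given by (2).

(a) Under Assumptions 1 and 2, Algorithm 1 satisfies

$$\|z_T-w^*\|\le\frac{D}{c_T}+\frac{2(\alpha_*+\gamma)}{\mu}.$$

(b) Let $d\ge2T+2$ and $D>0$. For every deterministic server, there is an interpolation instance that satisfies Assumption 1 and has $\|\hat w-w^*\|\ge D/c_T$.

In the interpolation case, the minimax error is thus exactly $D/c_T$. The next result evaluates it.

**Corollary 1 (Optimal rate).** Let $r_n\in(0,1)$ be the unique solution of

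$$\kappa=\frac{1+r}{1-r}\cdot\frac1{1-r^{2n}}.\tag{5}$$

(a) Under CyCP, $1/c_T\ge r_n^T$.

(b) For every order on $n$ groups, $1/c_T\le\sqrt\kappa\,r_n^{T-n}$.

(c) If $n\ge2$ and the groups are drawn independently and uniformly, then $\limsup_T c_T^{-1/T}<r_n$ almost surely.

(d) For $\kappa\ge2$ and $\epsilon\le1/2$, the least $T$ with $1/c_T\le\epsilon$ under CyCP is $\Theta(\min\{\kappa,\sqrt{n\kappa}\}\log(1/\epsilon))$.

**How Much Does Group Momentum Gain?** For $n\le\sqrt\kappa$, it improves on $\min\{\kappa,n\sqrt\kappa\}$ by a factor $\sqrt n$. For $\sqrt\kappa\le n\le\kappa$, the factor is $\sqrt{\kappa/n}$. At $n=\sqrt\kappa$, the cost drops from $\kappa$ to $\kappa^{3/4}$.

**Is CyCP Faster than Uniform Participation?** Cho et al. show that cycling can remove the leading sampling error of FedAvg. In the interpolation case the comparison reverses. By (a) and (b), no order on $n$ groups has a worse asymptotic rate than the cycle. By (c), sampling the groups uniformly is strictly faster.

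**Matching Bounds in Special Cases.** For $n=1$, Algorithm 1 is ITEM, Theorem 2 recovers [17, 18], and $r_1=1-1/\sqrt\kappa$. If no group ever returns, then $1/c_T=q^T$, so gradient descent is exactly optimal. Theorem 2 also covers groups that remain available for several consecutive rounds.

### 4.4 Convergence for CyCP with Lagged Momentum

**Theorem 3 (Optimal rate on quadratics).** Consider CyCP on quadratic instances that satisfy Assumption 1.

(a) Lagged momentum satisfies $\|w_T-w^*\|\le17(1+T/n)\,\rho_n^T D$.

(b) If $d\ge2T+2$, every deterministic server has an instance on which $\|\hat w-w^*\|\ge\rho_n^TD$.

**Comparison with General Losses.** For $n=1$, rule (4) is Polyak's method and $\rho_1=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. As $n/\kappa\to0$, equations (3) and (5) give $1-\rho_n\sim2/\sqrt{n\kappa}$ and $1-r_n\sim1/\sqrt{n\kappa}$.

**Several Local Steps.** Suppose each client has a quadratic loss with minimizer $w^*$ and Hessian $\mu I\preceq A_m\preceq LI$. Let whole groups take $\tau$ local gradient steps of size $\eta_0\le1/L$. As in [25], the averaged update is $-Q_i(w-w^*)$, where $Q_i$ is the group mean of $I-(I-\eta_0A_m)^\tau$. The possible $Q_i$ are exactly the symmetric matrices with spectrum in $[1-(1-\eta_0\mu)^\tau,\;1-(1-\eta_0L)^\tau]$. Theorems 1 and 3 therefore hold for servers that observe these FedAvg updates, with the two endpoints in place of $\mu$ and $L$.

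## 5 Concluding Remarks

We determined the best rate that cyclic participation allows when the groups share a minimizer. Ordinary momentum misses this rate by a polynomial factor, while momentum tied to each group's previous visit attains it.

The optimality statements concern deterministic servers, high dimension and strongly convex group losses. With unequal minimizers, Theorem 2(a) guarantees the fast rate only down to an error floor. The exact rate below that floor remains open. It is also open whether a server with $O(1)$ stored vectors can attain the order $\sqrt{n\kappa}$.

## A Useful Lemmas

**Lemma A.1.** Let $h$ be convex and $\ell$-smooth. Define $\psi(x)=h(x)-\|\nabla h(x)\|^2/(2\ell)$ and $u(x)=x-\nabla h(x)/\ell$. Then, for all $x$ and $x'$,

$$\psi(x)-\psi(x')\le\langle\nabla h(x),u(x)-u(x')\rangle.$$

*Proof.* Expand the square in the standard inequality [15, Theorem 2.1.5]

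$$h(x')\ge h(x)+\langle\nabla h(x),x'-x\rangle+\tfrac1{2\ell}\|\nabla h(x')-\nabla h(x)\|^2.\qquad\square$$

The next lemma is the resisting-oracle argument of [14]. Let $e_0,e_1,\dots$ be the coordinate vectors, and let $V_t=\operatorname{span}(e_0,\dots,e_{t-1})$, with $V_0=\{0\}$.

**Lemma A.2.** Let $f_i:\mathbb R^{T+1}\to\mathbb R$ satisfy Assumption 1 and have a common minimizer $x^*\ne0$. Suppose that

$$x\in V_t\ \Longrightarrow\ \nabla f_{i_t}(x)\in V_{t+1}\qquad(0\le t<T).\tag{6}$$

If $d\ge2T+2$, every deterministic server has an interpolation instance on which $\|\hat w-w^*\|\ge D\,|\langle x^*,e_T\rangle|/\|x^*\|$. The instance satisfies Assumption 1, and it is quadratic if the $f_i$ are.

*Proof.* Translate and rescale so that $w_{\rm in}=0$ and $\|x^*\|=D$. For a matrix $U$ with orthonormal columns $U_0,\dots,U_T$, give every client of group $i$ the loss

$$f_i(U^\top w)+\tfrac\mu2\|w-UU^\top w\|^2.$$

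These losses satisfy Assumption 1 and are minimized at $Ux^*$.

Write $w_T=\hat w$. Choose $U_t$ orthogonal to $w_0,\dots,w_t$ and to the earlier columns, which is possible since $d\ge2T+2$. Then $U^\top w_t\in V_t$. By (6), the value and gradient returned in round $t$ depend only on $U_0,\dots,U_t$, so the columns can be chosen one at a time. Finally, $\|\hat w-Ux^*\|\ge|\langle\hat w-Ux^*,U_T\rangle|=|\langle x^*,e_T\rangle|$. $\square$

## B Proofs for the Server Momentum Case

Write $H_t=H_{t\bmod n}$ and $p(\zeta)=1+\beta-\zeta-\beta/\zeta$. The errors $x_t=w_t-w^*$ satisfy

$$\eta H_tx_t=(1+\beta)x_t-x_{t+1}-\beta x_{t-1}.\tag{7}$$

### B.1 Intermediate Results

**Lemma B.1.** Suppose all $H_t\succ0$ and (7) has a solution with $\limsup\|x_t\|^{1/t}\ge\varrho$. Then, possibly after a cyclic shift of the groups, it has such a solution with $x_{-1}=x_0$.

*Proof.* The solutions form a space of dimension $2d$. The subspaces $\{x_{-1}=x_0\}$ and $\{x_0=x_1\}$ each have dimension at least $d$. A solution in both has $H_0x_0=0$ and hence vanishes. The two subspaces therefore span all solutions, and one of them contains a solution with the stated growth. If it is the second, shift time by one round. $\square$

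**Lemma B.2.** Let $\zeta=\varrho e^{\mathrm ik\pi/n}$ with $\varrho>0$ and $k\in\mathbb Z$. Suppose $p(\zeta)/\eta$ lies in the closed complex disc with diameter $[\mu,L]$. Then there are $n$-periodic matrices $\mu I\preceq H_t\preceq LI$ on $\mathbb R^2$ for which (7) has a solution with $\|x_t\|=\varrho^t$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Put $b=p(\zeta)/\eta-(L+\mu)/2$ and

$$H_tx=\tfrac{L+\mu}2\,x+b\,e^{2\pi\mathrm ikt/n}\,\bar x.$$

The second term is $|b|$ times a reflection. Thus $H_t$ is symmetric, with eigenvalues $(L+\mu)/2\pm|b|\in[\mu,L]$. Since $\eta H_t\zeta^t=p(\zeta)\zeta^t$, the sequence $x_t=\zeta^t$ solves (7). $\square$

**Lemma B.3.** Let $n\ge2$, and let $\omega_1,\dots,\omega_n\in(-\pi,\pi]$ be equally spaced on the circle. Define $G(\omega)=(1-\cos\omega)(\cos\frac\pi n-\cos\omega)$. If $\nu_j\ge0$ and $\sum_j\nu_j\sin\omega_j=0$, then $\sum_j\nu_jG(\omega_j)\ge0$.

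*Proof.* The function $G$ is negative only when $0<|\omega|<\pi/n$, and at most one $\omega_j$ lies in this set. If none does, we are done. Otherwise we may assume by symmetry that this point is $\theta\in(0,\pi/n)$. Put $\lambda=\tan(\theta/2)(\cos\theta-\cos\frac\pi n)>0$. It suffices to show that $G(\omega_j)+\lambda\sin\omega_j\ge0$ for every $j$.

Equality holds at $\theta$, and both terms are nonnegative on $[\pi/n,\pi]$. Each remaining point is $-\varphi$ with $2\pi/n-\theta\le\varphi<\pi$. For these points $\varphi>\theta$, and

$$\cos\varphi+\cos\theta\le2\cos\tfrac\pi n\cos(\tfrac\pi n-\theta)\le2\cos\tfrac\pi n.$$

Hence $\tan(\varphi/2)(\cos\frac\pi n-\cos\varphi)\ge\lambda$. Multiplying by $\sin\varphi$ gives the claim. $\square$

### B.2 Proof of Theorem 1

**Part (a).** Direct calculation gives

$$p(e^{\mathrm i\omega})=(1+\beta)(1-\cos\omega)-\mathrm i(1-\beta)\sin\omega,\qquad |p|^2-\Lambda_n\operatorname{Re}p=4\beta G(\omega).\tag{8}$$

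Suppose $\eta L<\Lambda_n$. If every $H_t=LI$, the transition matrix of one cycle has spectral radius below one, because $\Lambda_n\le2(1+\beta)$. The admissible Hessians form a convex set. By continuity, it therefore suffices to exclude eigenvalues of modulus one throughout this set.

Such an eigenvalue gives a nonzero complex solution with $x_{t+n}=e^{\mathrm in\omega}x_t$. Expand it as $x_t=\sum_j\hat x_je^{\mathrm i\omega_jt}$, where $\omega_j\equiv\omega+2\pi j/n$. Put $\nu_j=\|\hat x_j\|^2$ and $p_j=p(e^{\mathrm i\omega_j})$. By (7) and Parseval's identity,

$$\sum_j\nu_jp_j=\frac\eta n\sum_{t<n}x_t^{\mathsf H}H_tx_t>0,\qquad \sum_j\nu_j|p_j|^2=\frac{\eta^2}n\sum_{t<n}\|H_tx_t\|^2\le\eta L\sum_j\nu_jp_j.$$

The first sum is real, so $\sum_j\nu_j\sin\omega_j=0$. Lemma B.3 and (8) then give $\sum_j\nu_j|p_j|^2\ge\Lambda_n\sum_j\nu_jp_j$. This contradicts $\eta L<\Lambda_n$.

Now suppose $\eta L>\Lambda_n$. By (8), $|p|^2<\eta L\operatorname{Re}p$ at $\zeta=e^{\mathrm i\pi/n}$. Thus $p(\zeta)/\eta$ lies in the open disc with diameter $[0,L]$. For some $\varrho>1$ and $\mu>0$, the point $p(\varrho\zeta)/\eta$ then lies in the disc with diameter $[\mu,L]$. Lemmas B.2 and B.1 give the divergent instance.

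**Part (b).** Put $\varepsilon=32/\min\{\kappa,n\sqrt\kappa\}\le1/2$ and $\varrho=1-\varepsilon$. For $\lambda\in\{\mu,L\}$, the instance $H_t=\lambda I$ has characteristic polynomial $\zeta(\eta\lambda-p(\zeta))$. If either polynomial has a root of modulus at least $\varrho$, Lemma B.1 finishes the proof.

Otherwise both polynomials are positive at $\pm\varrho$, and their roots have product less than $\varrho^2$. This gives

$$\beta<\varrho^2,\qquad p(\varrho)<\eta\mu,\qquad p(-\varrho)>\eta L.$$

Put $b=1-\beta/\varrho\in(\varepsilon,1]$ and $A=\eta L$. Since $p(\varrho)=\varepsilon b$, we have $A>\kappa\varepsilon b$. Hence $A\ge32b^2$ and $\sqrt A\ge32/n$.

Write $p(\varrho e^{\mathrm i\omega})=X+\mathrm iY$, so that

$$X=\varepsilon b+2(\varrho+\beta/\varrho)\sin^2(\omega/2),\qquad Y=-(b-\varepsilon)\sin\omega.$$

Because $1/2\le\varrho+\beta/\varrho\le2$, we have $Y^2\le4b^2X$, and $\sqrt X$ is $1$-Lipschitz in $\omega$. Also $X(0)<A/4$, $X(\pi)>A$, and $\pi/n<(\sqrt3-1)\sqrt A/2$. Some $\omega=k\pi/n$ therefore has $A/4\le X\le3A/4$. At this point, since $\eta\mu=A/\kappa\le X/2$,

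$$(X-\eta\mu)(\eta L-X)\ge\frac X2\cdot\frac A4\ge4b^2X\ge Y^2.$$

This is the disc condition of Lemma B.2. Lemmas B.2 and B.1 complete the proof. $\square$

## C Proofs for the Group Momentum Case

Divide all losses by $\mu$, so that $\mu=1$ and $L=\kappa$. Put $\ell=\kappa-1$. Let $S_t$ contain, for each group seen before round $t$, the latest such round. Passing from $S_t$ to $S_{t+1}$ adds $t$ and removes $t^-$ if it exists. From (2),

$$a_t=\frac{c_t+\sqrt{c_t^2+\kappa\ell a_{t^-}^2}}{\ell}\ge\max\Big\{\frac{2c_t}\ell,\ a_{t^-}+\frac{c_t}\ell\Big\},\tag{9}$$

$$c_{t+1}^2-c_t^2=\kappa(a_t^2-a_{t^-}^2),\qquad c_t^2=1+\kappa\sum_{j\in S_t}a_j^2.\tag{10}$$

### C.1 Proof of Theorem 2(a)

Translate so that $w^*=0$, and put $\delta=\alpha_*+\gamma$. The function

$$h_i(w)=f_i(w)-f_i(0)-\langle\nabla f_i(0),w\rangle-\tfrac12\|w\|^2$$

is convex and $\ell$-smooth, and it vanishes at $0$ together with its gradient. Let $s_t=\nabla h_{i_t}(w_t)$. Then $g_t=w_t+s_t+b_t$ for some $b_t$ with $\|b_t\|\le\delta$.

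Let $\psi_t$ and $u_t$ be the quantities of Lemma A.1 for $h_{i_t}$ at $w_t$. Applying the lemma to the pairs $(0,w_t)$, $(w_t,0)$ and $(w_t,w_{t^-})$ gives

$$0\le\psi_t\le\langle s_t,u_t\rangle,\qquad \psi_t-\psi_{t^-}\le\langle s_t,u_t-u_{t^-}\rangle.$$

Add the two upper bounds with weights $a_t^2-a_{t^-}^2\ge0$ and $a_{t^-}^2$:

$$a_t^2\psi_t-a_{t^-}^2\psi_{t^-}\le\langle s_t,\ a_t^2u_t-a_{t^-}^2u_{t^-}\rangle.\tag{11}$$

At a first visit, all terms indexed by $t^-$ are absent.

Put $Z_t=c_tz_t$. By (2), steps 2–4 of Algorithm 1 read

$$\ell a_t^2w_t=2a_tZ_t+\kappa a_{t^-}^2y_{t^-},\qquad\kappa y_t=\ell u_t-b_t,\qquad Z_{t+1}=Z_t-a_ts_t-a_tb_t.$$

It follows that $\ell(a_t^2u_t-a_{t^-}^2u_{t^-})=2a_tZ_t-a_t^2s_t-a_{t^-}^2b_{t^-}$. With $\Psi_t=\ell\sum_{j\in S_t}a_j^2\psi_j\ge0$, inequality (11) becomes

$$\|Z_t-a_ts_t\|^2+\Psi_{t+1}\le\|Z_t\|^2+\Psi_t-a_{t^-}^2\langle s_t,b_{t^-}\rangle.$$

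Let $\tilde R^2$ denote the left side, and let $R_t^2=\|Z_t\|^2+\Psi_t$. We have $\|a_ts_t\|\le R_t+\tilde R$ and $a_{t^-}\le a_t$. Hence $\tilde R^2-R_t^2\le a_t\delta(R_t+\tilde R)$, so $\tilde R\le R_t+a_t\delta$. The triangle inequality then gives

$$R_{t+1}\le\tilde R+a_t\delta\le R_t+2a_t\delta.$$

Since $R_0=D$, summing over $t$ yields $c_T\|z_T\|\le R_T\le D+2\delta(c_T-1)$. $\square$

### C.2 Proof of Theorem 2(b)

We construct losses that satisfy (6) and have $\|x^*\|=c_T$ and $\langle x^*,e_T\rangle=1$. The result then follows from Lemma A.2.

**Parameters.** Set $E_T=\xi_T=1$, and set $m_{t^+}=0$ when $t$ is the last visit of its group. For $t=T-1,\dots,0$, choose positive $\xi_t$ and $\chi_t$ such that

$$c_t\xi_t=a_t\chi_t,\qquad\ell\chi_t\xi_t-\chi_t^2=\kappa(E_{t+1}+m_{t^+}).\tag{12}$$

Then set $E_t=E_{t+1}+\xi_t^2$ and $m_t=\chi_t\xi_t-E_{t+1}$. The choice is possible because $\ell a_t>c_t$ by (9), and because $m_{t^+}\ge0$. The latter holds by induction, since (12) gives

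$$\kappa(m_t-m_{t^+})=\chi_t\xi_t+\chi_t^2>0.\tag{13}$$

**The losses.** Define

$$x^*=\sum_{j=0}^T\xi_je_j,\qquad s_t=-\chi_te_t+\sum_{j>t}\xi_je_j\quad(t<T).$$

Then $s_t\perp V_t$. Direct calculation, using (12) for the last identity, gives

$$\langle x^*,s_t\rangle=-m_t,\qquad\langle s_j,s_t\rangle=-m_t\ \ (j<t),\qquad\|s_t\|^2=\ell m_t-\kappa m_{t^+}.\tag{14}$$

Let $P_i$ be the convex hull of $0$ and $\{s_t:i_t=i\}$, and define

$$f_i(x)=\tfrac12\|x-x^*\|^2+\max_{s\in P_i}\Big\{\langle s,x-x^*\rangle-\frac{\|s\|^2}{2\ell}\Big\}.$$

The second term is convex. Its gradient is the projection of $\ell(x-x^*)$ onto $P_i$, which is $\ell$-Lipschitz in $x$ and vanishes at $x^*$. So Assumption 1 holds, and every $f_i$ is minimized at $x^*$.

**Verification of (6).** Let $x\in V_t$, $i=i_t$ and $v=\ell(x-x^*)$. Let $\bar s$ be the projection of $v$ onto the convex hull of $\{s_j:j\le t,\ i_j=i\}$. We show that $\bar s$ is also the projection onto $P_i$.

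Let $s'$ be any remaining generator of $P_i$. Put $m'=m_k$ if $s'=s_k$ with $k>t$, and put $m'=0$ if $s'=0$. By (13), $m'\le m_{t^+}\le m_t$. Since $x\perp s'-s_t$, the identities (14) give

$$\langle v-s_j,\ s'-s_t\rangle=\begin{cases}\kappa(m'-m_t),&j<t,\\ \kappa(m'-m_{t^+}),&j=t.\end{cases}$$

Both values are nonpositive, so $\langle v-\bar s,s'-s_t\rangle\le0$. The definition of $\bar s$ gives $\langle v-\bar s,s_t-\bar s\rangle\le0$. Adding these inequalities yields $\langle v-\bar s,s'-\bar s\rangle\le0$, which is the required projection condition.

Thus $\nabla f_i(x)=x+\bar s-x^*$. This vector lies in $V_{t+1}$, because $s_j-x^*\in V_{j+1}$ for each $j$.

**The norm of $x^*$.** Put $I_t=c_t^2E_t+\kappa\sum_{j\in S_t}a_j^2m_{j^+}$. By (10), (12), (13) and (2),

$$\begin{aligned}I_t-I_{t+1}&=c_t^2\xi_t^2+\kappa a_{t^-}^2(m_t-m_{t^+})-\kappa(a_t^2-a_{t^-}^2)(E_{t+1}+m_{t^+})\\&=c_t^2\xi_t^2+a_t^2\chi_t^2-(\ell a_t^2-\kappa a_{t^-}^2)\chi_t\xi_t\\&=(c_t\xi_t-a_t\chi_t)^2=0.\end{aligned}$$

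The set $S_0$ is empty, and $S_T$ consists of last visits. Therefore $\|x^*\|^2=E_0=I_0=I_T=c_T^2$. $\square$

### C.3 Proof of Corollary 1

**Part (a).** By (5), the sequences $\bar c_t=r_n^{-t}$ and $\bar a_t=\bar c_{t+1}-\bar c_t$ satisfy (2) for all $t\in\mathbb Z$, with $t^-=t-n$. The root in (9) increases with $c_t$ and with $a_{t^-}$. Induction gives $a_t\le\bar a_t$ and $c_t\le\bar c_t$.

**Part (b).** Put $x_t=\log(c_{t+1}/c_t)$ and $\bar x=\log(1/r_n)$. For $x>\log(1/q)$, define

$$\phi(x)=-\log\big(1-\coth(x/2)/\kappa\big).$$

This function is decreasing and strictly convex, and (5) says that $\phi(\bar x)=2n\bar x$. With $b=-\phi'(\bar x)>0$, its gap above the tangent at $\bar x$ is

$$\Delta(x)=\phi(x)-2n\bar x+b(x-\bar x)\ge0.$$

Let $\mathcal R$ be the set of rounds that are not first visits, so $|\mathcal R|\ge T-n$. For $t\in\mathcal R$, dividing the first identity of (10) by $\kappa a_t^2$ gives $\phi(x_t)=\log(a_t^2/a_{t^-}^2)$. These terms telescope within each group. By (9) and (10), every $a_t^2$ lies in $[\kappa^{-2},c_T^2/\kappa]$. Hence $\sum_{t\in\mathcal R}\phi(x_t)\le n\log(\kappa c_T^2)$. Since also $\sum_{t\in\mathcal R}x_t\le\log c_T$,

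$$(2n+b)\log c_T\ge(2n+b)(T-n)\bar x-n\log\kappa+\sum_{t\in\mathcal R}\Delta(x_t).\tag{15}$$

Dropping the last sum and using $n/(2n+b)\le1/2$ proves (b).

**Part (c).** If $i_t=i_{t-1}$ and $t-1\in\mathcal R$, then

$$\phi(x_t)=2\log\frac{a_t}{a_{t-1}}=2\log\frac{e^{x_t}-1}{1-e^{-x_{t-1}}}.$$

At $x_t=x_{t-1}=\bar x$, the two sides would be $2n\bar x$ and $2\bar x$. They differ, so $(x_{t-1},x_t)$ lies outside a fixed neighborhood of $(\bar x,\bar x)$. By strict convexity, $\Delta(x_{t-1})+\Delta(x_t)\ge\Delta_0$ for some $\Delta_0>0$ that depends only on $n$ and $\kappa$. Such rounds have density $1/n$ almost surely. Inequality (15) then gives $\liminf_T T^{-1}\log c_T>\bar x$.

**Part (d).** Equation (5) reads $\kappa\tanh(\bar x/2)(1-e^{-2n\bar x})=1$. For $\kappa\ge2$, we have $\bar x\le\log(1/r_1)<2$. Hence $\kappa\min\{\bar x,n\bar x^2\}=\Theta(1)$, that is, $1/\bar x=\Theta(\min\{\kappa,\sqrt{n\kappa}\})$. The lower bound on $T$ now follows from (a).

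For the upper bound, (9) gives $c_T\ge q^{-T}$ and $\sum_{j\in S_T}a_j\ge\kappa^{-1}\sum_{t<T}c_t$. Put $Y_T=1+(n\kappa)^{-1/2}\sum_{t<T}c_t$. By (10) and the Cauchy–Schwarz inequality, $c_T^2\ge1+(Y_T-1)^2$, so $c_T\ge Y_T/2$. Thus $Y_{T+1}\ge(1+1/(2\sqrt{n\kappa}))Y_T$, and

$$c_T\ge\max\Big\{q^{-T},\ \tfrac12\Big(1+\frac1{2\sqrt{n\kappa}}\Big)^T\Big\}.\qquad\square$$

## D Proofs for the Lagged Momentum Case

### D.1 Proof of Theorem 3(a)

Put $v_t=\rho^{-t}(w_t-w^*)$ and $B_t=q^{-1}\big(I-\frac2{L+\mu}H_{i_t}\big)$. The matrices $B_t$ are symmetric and $n$-periodic, with $\|B_t\|\le1$. By (3), the coefficients in (4) sum to one. For $t\ge n$, rule (4) is therefore equivalent to

$$v_{t+1}-B_{t+1}v_{t+1-n}=B_tv_t-v_{t-n}.\tag{16}$$

Define $b_t=v_t-B_tv_{t-n}$ and $J_t=\|v_t\|^2-\|B_tv_t\|^2\ge0$. By (16),

$$\|b_t\|^2-\|b_{t+1}\|^2=\|v_t-B_tv_{t-n}\|^2-\|B_tv_t-v_{t-n}\|^2=J_t-J_{t-n}.$$

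The cross terms cancel because $B_t$ is symmetric, and the last step also uses $B_t=B_{t-n}$. Hence the energy $\mathcal E=\|b_t\|^2+\sum_{j=t-n}^{t-1}J_j$ is constant for $t\ge n$.

To bound it, note that $n\rho^{n-1}(1-\rho)\le1-\rho^n\le1$. By (3),

$$1\le q/\rho\le1+\rho^{n-1}(1-\rho^2)\le1+2/n.$$

For $t\le n$, we have $v_t=(q/\rho)^t\tilde v_t$, where $\tilde v_0=v_0$ and $\tilde v_{t+1}=B_t\tilde v_t$. Thus $\|v_t\|\le e^2D$ for $t\le n$, and

$$\sum_{j<n}J_j\le e^4\sum_{j<n}\big(\|\tilde v_j\|^2-\|\tilde v_{j+1}\|^2\big)\le e^4D^2.$$

Together with $\|b_n\|\le2e^2D$, this gives $\mathcal E\le5e^4D^2$. Finally, $\|v_t\|\le\|v_{t-n}\|+\sqrt{\mathcal E}$ for $t\ge n$. Therefore $\|v_T\|\le e^2(1+\sqrt5\,T/n)D\le17(1+T/n)D$. $\square$

### D.2 Proof of Theorem 3(b)

Take $\mu=1$, and work first with square-summable sequences. Put $x^*=\sum_{j\ge0}\rho^je_j$ and, for $t\ge0$,

$$k_t=\frac\rho{1-\rho}e_t-\sum_{j=1}^{n-1}\rho^je_{t+j}-\frac{\rho^n}{1-\rho}e_{t+n}.$$

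Summing a geometric series gives $\langle k_t,x^*\rangle=\Gamma\rho^t$, where $\Gamma=\rho(1-\rho^{2n})/(1-\rho^2)$. Define

$$H_i=I+\frac1\Gamma\sum_{t\equiv i\ (\mathrm{mod}\ n)}k_tk_t^\top.$$

For $n=1$, this is essentially Nesterov's tridiagonal example [15].

**Spectrum.** The Gram matrix of $k_i,k_{i+n},\dots$ is tridiagonal. Its absolute row sums are at most

$$\frac{(\rho+\rho^n)^2}{(1-\rho)^2}+\frac{\rho^2-\rho^{2n}}{1-\rho^2}=\Gamma\cdot\frac{2(\rho+\rho^n)}{(1-\rho)(1-\rho^n)}=\Gamma(\kappa-1),$$

where the last step uses (3). Hence $I\preceq H_i\preceq\kappa I$.

**Verification of (6).** In every coordinate $j>i$, the vector $\sum_{t\equiv i}\rho^tk_t$ has entry $-\rho^j$. Therefore $H_ix^*\in V_{i+1}$.

Now let $t\equiv i$ and $x\in V_t$. The vectors $k_t,k_{t+n},\dots$ are orthogonal to $x$, while $k_{t-n},k_{t-2n},\dots$ lie in $V_{t+1}$. Thus $H_ix\in V_{t+1}$. Since $t\ge i$, it follows that $H_i(x-x^*)\in V_{t+1}$.

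**Reduction to finite dimension.** Restrict the losses $\frac12\langle x-x^*,H_i(x-x^*)\rangle$ to $V_T+\operatorname{span}(x^*)$. Take the normalized tail $\sum_{j\ge T}\rho^je_j$ as the last basis vector. The restriction preserves Assumption 1, the common minimizer and property (6). The last coordinate of $x^*$ is now $\rho^T\|x^*\|$, and Lemma A.2 completes the proof. $\square$
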